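\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\yb}{\overline{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\bf Global boundary controllability of inviscid Boussinesq fluids with and without heat diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the incompressible Euler equations coupled to a temperature through buoyancy, in a smooth bounded domain of $\R^N$, $N\ge2$, of arbitrary topology. The velocity is controlled on an open part of the boundary that meets every boundary component. Without heat diffusion, we prove global exact controllability in any time in $C^{m,\alpha}$, $m\ge1$, with no loss of derivatives. With positive diffusion and a Dirichlet temperature control on any nonempty open part of the boundary, we prove that every $C^{1,\alpha}\times C^2$ state satisfying the boundary conditions can be driven, in any time, to a prescribed velocity and zero temperature. This removes the smallness assumption of Fern\'andez-Cara, Santos and Souza and answers a question they left open. If the two control regions also overlap, we obtain global exact controllability to the trajectories of class $C^{2,\alpha}$ in space.
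\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 93B05, 35Q31, 35Q35, 93C20

\section{Introduction}

Let $N\ge 2$ and let $\Om\subset\R^N$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $n$. We fix a time $T>0$ and two nonempty open subsets $\Gamma_0$ and $\gamma$ of $\Gamma$. Nothing is assumed about the topology of $\Om$.

The system under study is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t+(y\cdot\nabla)y=-\nabla p+k\,\theta,\quad \nabla\cdot y=0&\text{in }\Om\times(0,T),\\
\theta_t+y\cdot\nabla\theta=\kappa\Delta\theta&\text{in }\Om\times(0,T),\\
y\cdot n=0&\text{on }(\Gamma\setminus\Gamma_0)\times(0,T),\\
\theta=0\quad(\text{only when }\kappa>0)&\text{on }(\Gamma\setminus\gamma)\times(0,T).
\end{array}\right.
\end{equation}
In these equations:
\begin{itemize}
\item $y$, $p$ and $\theta$ are the velocity, pressure and temperature of an ideal incompressible fluid.
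\item The constant vector $k\in\R^N$ gives the direction and strength of buoyancy.
\item The constant $\kappa\ge0$ is the thermal diffusivity.
\end{itemize}
The system is underdetermined. As in \cite{Coron96,FSS,Glass}, we look for a solution with prescribed end states, and the controls are its traces on $\Gamma_0$ and $\gamma$.

Throughout, $\alpha\in(0,1)$, the norm of $C^{m,\alpha}$ is $\|\cdot\|_{m,\alpha}$ and the norm of $L^q$ is $\|\cdot\|_q$. We set
\[
\CC(m,\alpha,\Gamma_0):=\{u\in C^{m,\alpha}(\Ob;\R^N):\ \nabla\cdot u=0\text{ in }\Om,\ u\cdot n=0\text{ on }\Gamma\setminus\Gamma_0\}.
\]
We write $\EE^{m,\alpha}$ for the space of continuous functions $w$ on $\Ob\times[0,T]$ (or on another closed cylinder, according to the context) such that
\[
\|w\|_{0,m,\alpha}:=\sup_t\|w(t)\|_{m,\alpha}<\infty .
\]
These functions belong to $C^0([0,T];C^{m,\alpha'})$ for all $\alpha'<\alpha$. A \emph{solution} to \eqref{sys} is a pair $(y,\theta)\in\EE^{1,\alpha}$ that satisfies the boundary conditions pointwise and the equations in the sense of distributions, for some distribution $p$.

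The problem is the following:
\begin{quote}\it
Given $(y_0,\theta_0)$ and $(y_1,\theta_1)$, with no restriction on their size, find a solution to \eqref{sys} such that
\begin{equation}\label{ends}
(y,\theta)(0)=(y_0,\theta_0),\qquad (y,\theta)(T)=(y_1,\theta_1).
\end{equation}
\end{quote}
For $\kappa=0$ we allow all targets. For $\kappa>0$ this is prevented by parabolic smoothing. We then take $\theta_1=0$ (\emph{exact-null controllability}), or we take for $(y_1,\theta_1)$ the final state of another solution (\emph{exact controllability to the trajectories}).

For the Euler equations, the problem was solved by Coron \cite{Coron93,Coron96} for $N=2$ and by Glass \cite{Glass} for $N=3$, under the condition
\begin{equation}\label{H}
\Gamma_0\text{ meets every connected component of }\Gamma.\tag{H}
\end{equation}
The work closest to ours is that of Fern\'andez-Cara, Santos and Souza \cite{FSS}, who study \eqref{sys} in simply connected domains with $N=2,3$. For $\kappa=0$, they join any two $C^{2,\alpha}$ states by a solution of class $C^{1,\alpha}$. For $\kappa>0$, they obtain exact-null controllability when $y_0$ and $y_1$ are tangent to all of $\Gamma$ and $\theta_0$ is small in terms of $y_0$, and they leave the global problem open. For \emph{viscous} Boussinesq fluids, global controllability to the trajectories is proved in \cite{CS} under Navier and Robin conditions, by the method of \cite{CMS}. Approximate controllability by the temperature alone is proved in \cite{NR,Rissel}. These results do not cover \eqref{sys}, where the velocity is not regularized and must nevertheless be reached exactly.

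Our first result concerns the non-diffusive case.

\begin{thm}\label{T1}
Let $\kappa=0$, let $m\ge1$ be an integer and assume \eqref{H}. For all $T>0$, $y_0,y_1\in\CC(m,\alpha,\Gamma_0)$ and $\theta_0,\theta_1\in C^{m,\alpha}(\Ob)$, there is a solution $(y,\theta)\in\EE^{m,\alpha}$ to \eqref{sys} satisfying \eqref{ends}. One can take $\theta\equiv0$ if $\theta_0=\theta_1=0$. If \eqref{H} fails, no solution joins $\theta_0\equiv0$ to $\theta_1\equiv1$.
\end{thm}

Compared with \cite[Theorem 1]{FSS}, the dimension and the topology are arbitrary, no derivative is lost, and $C^{1,\alpha}$ data are allowed. Condition \eqref{H} is automatic when $\Gamma$ is connected. A spherical shell in $\R^3$ is simply connected but has disconnected boundary, so \eqref{H} has to be understood in \cite{FSS} as well.

The proof uses Coron's return method, as follows:
\begin{itemize}
\item We construct a potential flow that takes every particle out of $\Ob$.
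\item Along nearby flows we transport a one-form, as in Weber's formula (see \cite{Const}), instead of the vorticity. The circulations then need no separate treatment.
\item We glue a forward and a backward solution by means of a transported cut-off, and apply Schauder's theorem.
\end{itemize}
This gives the following local result, from which Theorem \ref{T1} follows by scaling.

\begin{propo}\label{P1}
Let $\kappa=0$, $m\ge1$, $T=1$ and assume \eqref{H}. There is $\delta>0$ such that the existence assertions of Theorem \ref{T1} hold whenever the $C^{m,\alpha}$ norms of $y_0,y_1,\theta_0,\theta_1$ are at most $\delta$.
\end{propo}

Our main contribution is the extension of global controllability to positive diffusion.

\begin{thm}\label{T2}
Let $\kappa>0$ and assume \eqref{H}. For all $T>0$, all $y_0,y_1\in\CC(1,\alpha,\Gamma_0)$ and all $\theta_0\in C^2(\Ob)$ vanishing on $\Gamma\setminus\gamma$, there is a solution to \eqref{sys} such that
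\[
(y,\theta)(0)=(y_0,\theta_0),\qquad (y,\theta)(T)=(y_1,0).
\]
\end{thm}

Here $\gamma$ and $\Gamma_0$ may be disjoint. For $C^{2,\alpha}$ data, the theorem can be applied with a larger H\"older exponent, and it gives a solution in $C^0([0,T];C^{1,\alpha})$. It is therefore the global version of \cite[Theorem 2]{FSS}.

\begin{thm}\label{T3}
Let $\kappa>0$ and assume \eqref{H} and $\gamma\cap\Gamma_0\ne\emptyset$. Let $T>0$ and let $(\hat y,\hat\theta)\in\EE^{2,\alpha}$ be a solution to \eqref{sys}. For all $(y_0,\theta_0)$ as in Theorem \ref{T2}, there is a solution $(y,\theta)\in\EE^{1,\alpha}$ to \eqref{sys} such that
\[
(y,\theta)(0)=(y_0,\theta_0),\qquad (y,\theta)(T)=(\hat y,\hat\theta)(T).
\]
\end{thm}

The target need not be small, and its particles need not cross $\Gamma_0$. We are not aware of an earlier result of this kind for \eqref{sys}, even a local one.

The obstacle identified in \cite{FSS} is that the cost of controlling $\theta$ grows exponentially with the velocity. In Theorem \ref{T2}, we use a large velocity to sweep most of the heat out of $\Om$, and solve a parabolic control problem only afterwards. The Dirichlet condition creates a thermal boundary layer at the outflow, but its effect on the velocity is small after scaling. The use of fast inviscid flows to control diffusive systems goes back to \cite{CoronNS}; for transport-diffusion equations, see \cite{GL}.

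Theorem \ref{T3} uses a fast stage followed by a slow stage, and the two are constructed simultaneously. In the slow stage, the velocity is solved backwards from the target and the temperature is controlled. The fast stage delivers the required velocity exactly and the required temperature approximately. Its error is fed back into the slow stage. The use of a common Carleman weight for the transport, elliptic and parabolic parts of a system is inspired by \cite{BEG}.

We do not know whether Theorem \ref{T3} holds when $\gamma\cap\Gamma_0=\emptyset$.

Section \ref{S2} collects the linear tools and constructs the reference flows. Theorem \ref{T1} is proved in Section \ref{S3} and Proposition \ref{P1} in Section \ref{S4}. Sections \ref{S5} and \ref{S6} contain the proofs of Theorems \ref{T2} and \ref{T3}.

\section{Preliminary results}\label{S2}

The momentum equation says that $y(t)-y(0)+\int_0^t((y\cdot\nabla)y-k\theta)\,dt'$ is a gradient for every $t$. Hence two solutions on adjacent time intervals, with the same state at the junction, form a solution.

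All our fixed points are taken for the topology of uniform convergence. We call a mapping \emph{compact} if it is continuous and has relatively compact range for this topology. By Schauder's theorem, a compact mapping of a nonempty closed convex set into itself has a fixed point. Closed balls of $\EE^{m,\alpha}$ are closed for uniform convergence. On bounded subsets of $\EE^{1,\alpha}$, by interpolation, uniform convergence is equivalent to convergence in $C^0([0,T];L^2)$ and to convergence in $C^0([0,T];C^1)$.

Let $D$ be a smooth bounded domain. We denote by $P_D$ the Leray projector of $L^2(D)^N$ onto the divergence-free fields tangent to $\partial D$, so that $u-P_Du$ is a gradient. We denote by $E_D$ the usual extension by reflection:
\begin{equation}\label{ext}
E_Df(x+d\,n(x))=\varsigma(d)\sum_{j=1}^{m+2}c_j\,f(x-jd\,n(x)),\qquad x\in\partial D,\ d>0\text{ small},
\end{equation}
where $\varsigma$ is a cut-off equal to $1$ near $0$. It is bounded in $L^2$, in $C^0$ and in $C^{j,\alpha}$ for $j\le m$. Fields on $\R^N$ will always be supported in a fixed ball, on which constants may depend.

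For a field $v\in\EE^{1,\alpha}$ on $\R^N$, let $\Phi_v(x,t,t')$ be the position at time $t$ of the particle that is at $x$ at time $t'$. With summation over repeated indices, set
\[
(\LL_vu)_i:=v_j\partial_ju_i+u_j\partial_iv_j,\qquad \Psi^*u:=(D\Psi)^T(u\circ\Psi),\qquad (du)_{ij}:=\partial_iu_j-\partial_ju_i,
\]
\[
[u]_{m,\alpha}:=\|u\|_{m-1,\alpha}+\|du\|_{m-1,\alpha}.
\]
If $u$ is only continuous, $v_j\partial_ju_i$ means $\partial_j(v_ju_i)-(\nabla\cdot v)u_i$. For scalar $\chi$, the product rule gives
\begin{equation}\label{prod}
[\chi u]_{m,\alpha}\le C\|\chi\|_{m,\alpha}[u]_{m,\alpha}.
\end{equation}

\begin{lemma}\label{L1}
Let $m\ge1$ and $0\le t_0\le T\le1$.

{\rm(a)} Let $v,f\in\EE^{m,\alpha}$ and $u_0\in C^{m,\alpha}$ be fields on $\R^N$, with $\|v\|_{0,m,\alpha}\le M$. Then
\begin{equation}\label{weber}
u(t):=\Phi_v(\cdot,t_0,t)^*u_0+\int_{t_0}^t\Phi_v(\cdot,t',t)^*f(t')\,dt'
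\end{equation}
satisfies $u_t+\LL_vu=f$, $u(t_0)=u_0$ and
\[
[u(t)]_{m,\alpha}\le C(M)\Big(\|u_0\|_{m,\alpha}+\int_0^T\|f\|_{m,\alpha}\,dt'\Big).
\]
The mapping $(v,f,u_0)\mapsto u$ is compact on bounded sets of $\EE^{m,\alpha}\times\EE^{m,\alpha}\times C^{m,\alpha}$.

{\rm(b)} For every field $u$ on $\R^N$, one has $\|P_Du\|_{m,\alpha}\le C[u]_{m,\alpha}$.

{\rm(c)} Let $y,z\in\EE^{1,\alpha}$, and let $u,f$ be continuous on $\Ob\times[0,T]$ with $u_t+\LL_yu=f$ in $\Om\times(0,T)$. If $z(t)-u(t)$ is a gradient in $\Om$ for all $t$, then $z_t+\LL_yz-f$ is a gradient. If moreover $z=y$, then $y_t+(y\cdot\nabla)y=-\nabla p+f$ for some distribution $p$.
\end{lemma}

\begin{proof}
(a) For smooth data, the equation and the identity $d(\Psi^*u)=(D\Psi)^T(du\circ\Psi)D\Psi$ are classical. Both pass to the limit under mollification, because the flows converge in $C^1$. The estimate follows, since $D\Phi_v$ is bounded in $C^{m-1,\alpha}$ in terms of $M$. The functions $\Phi_v$ and $D\Phi_v$ are uniformly H\"older continuous in $(x,t,t')$ and depend continuously on $v\in C^0([0,T];C^1)$. Together with Ascoli's theorem, this gives the last assertion.

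(b) We have $\Delta u_j=\partial_i(du)_{ij}+\partial_j(\nabla\cdot u)$. Convolution with the fundamental solution of $\Delta$ shows that $u$ differs by a gradient from the field $u'_j=\partial_i\Delta^{-1}(du)_{ij}$. By Schauder's estimates, $\|u'\|_{C^{m,\alpha}(\overline D)}\le C\|du\|_{m-1,\alpha}$. Now $P_Du=P_Du'$, and $P_D$ is bounded in $C^{m,\alpha}(\overline D)$ by the estimates for the Neumann problem.

(c) Write $z-u=\nabla\pi$ with $\pi\in C^0([0,T];C^1(\Ob))$. Then use the identities $\LL_y\nabla\pi=\nabla(y\cdot\nabla\pi)$ and $\LL_yy=(y\cdot\nabla)y+\frac12\nabla|y|^2$, which extend by density to $y,\pi\in C^1$.
\end{proof}

When $\kappa>0$, we fix a finite $q$ with $\alpha+(N+2)/q<1$ and set
\[
\beta:=1+\alpha+N/q<2,\qquad W_q:=L^q(0,T;W^{2,q})\cap W^{1,q}(0,T;L^q),
\]
\[
V:=\{b\in W^{2-2/q,q}(\Om):\ b=0\text{ on }\Gamma\}.
\]
The space $W_q$ embeds continuously in $C^0([0,T];W^{2-2/q,q})$ and compactly in $C^0([0,T];C^{1,\alpha})$. For these facts, and for the global and local $L^q$ theory of parabolic equations, see \cite{LSU}.

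\begin{lemma}\label{L2}
Let $T\le1$, $0<\mu\le\kappa$, $b\in V$ and $f\in L^q(\Om\times(0,T))$. Let $v\in\EE^{1,\alpha}$ be divergence-free in $\Om$, with $|v|\le M$. The problem
\[
\vt_t+v\cdot\nabla\vt-\mu\Delta\vt=f\ \text{ in }\Om\times(0,T),\qquad \vt|_\Gamma=0,\qquad\vt(0)=b
\]
has a unique solution in $W_q$, and $\|\vt\|_{W_q}\le C(\mu,M,T)(\|b\|_V+\|f\|_q)$. With $I:=\|b\|_q+\int_0^T\|f(t)\|_q\,dt$, one has
\begin{equation}\label{par}
\sup_t\|\vt(t)\|_q\le I,\qquad \int_0^T\|\vt(t)\|_{1,\alpha}\,dt\le C\mu^{-\beta}I,
\end{equation}
where $C$ depends on $M$ and $\kappa$ but not on $\mu$. As long as $b$ stays bounded in $V$, the solution $\vt\in C^0$ depends continuously on $(v,b,f)\in C^0\times C^0\times L^q$.
\end{lemma}

\begin{proof}
Existence, uniqueness and the $W_q$ bound are classical. Continuity follows from compactness and uniqueness. The first inequality in \eqref{par} is obtained by multiplying by $|\vt|^{q-2}\vt$. The drift term disappears because $\nabla\cdot v=0$ and $\vt|_\Gamma=0$.

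By Duhamel's principle and density, it suffices to prove the second inequality for $f=0$. Analyticity of the Dirichlet heat semigroup and the Gagliardo--Nirenberg inequalities give
\[
\|\nabla e^{t\Delta}b\|_q\le Ct^{-1/2}\|b\|_q,\qquad \|e^{t\Delta}b\|_{1,\alpha}\le Ct^{-\beta/2}\|b\|_q .
\]
We use these bounds in the formula $\vt(t)=e^{\mu t\Delta}b-\int_0^te^{\mu(t-t')\Delta}(v\cdot\nabla\vt)\,dt'$. The finite quantity $S=\sup_{t\le c\mu}(\mu t)^{1/2}\|\nabla\vt(t)\|_q$ satisfies $S\le C\|b\|_q+CMc^{1/2}S$. Thus $S\le C\|b\|_q$ if $c=c(M)$ is small. The same formula then gives
\[
\|\vt(t)\|_{1,\alpha}\le C(\mu t)^{-\beta/2}\|b\|_q\qquad\text{for }t\le c\mu .
\]
For $t>c\mu$, we restart at time $t-c\mu$ and use the first inequality in \eqref{par}, which gives $\|\vt(t)\|_{1,\alpha}\le C\mu^{-\beta}\|b\|_q$. It remains to integrate in time, using $\beta<2$.
\end{proof}

\subsection{Two weighted control problems}\label{S21}

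Let $\kappa>0$ and let $\Sigma\subset\Gamma$ be open and nonempty. Pushing a small piece of $\Sigma$ outwards, we obtain a smooth bounded connected open set $\OO\supset\Om$ with $\Gamma\setminus\Sigma\subset\partial\OO$, and a ball $\omega\Subset\OO\setminus\Ob$. We fix $\sigma\in C^\infty(\overline\OO)$ with $\sigma=1$ on $\Ob$ and $\sigma=0$ near $\overline\omega$.

We need the following Carleman inequality. It is due to Fursikov and Imanuvilov \cite{FI}; for the Neumann case see also \cite{FGGP}.

\begin{thm}\label{TC}
There is a positive function $a\in C^2(\overline\OO)$, equal to its maximum on all of $\partial\OO$, with the following property. Given a bounded interval $J=(t_0,t_1)$, set
\begin{equation}\label{weights}
\tau(t):=\frac{s}{(t-t_0)(t_1-t)},\qquad\rho(x,t):=e^{\tau(t)a(x)}.
\end{equation}
There are $s_0$ and $C$ such that, for $s\ge s_0$,
\begin{equation}\label{carl}
\|\tau^{3/2}\rho^{-1}\phi\|_2^2+\|\tau^{1/2}\rho^{-1}\nabla\phi\|_2^2\le C\big(\|\rho^{-1}(\phi_t+\kappa\Delta\phi)\|_2^2+\|\tau^{3/2}\rho^{-1}\phi1_\omega\|_2^2\big)
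\end{equation}
for all $\phi\in C^2(\overline\OO\times\overline J)$ satisfying the homogeneous Dirichlet condition on $\partial\OO\times J$, and for all those satisfying the homogeneous Neumann condition.
\end{thm}

One takes $a=e^{2\lambda_0\max\eta}-e^{\lambda_0\eta}$ with $\lambda_0$ large, where $\eta$ is positive in $\OO$, vanishes on $\partial\OO$ and has all its critical points in $\omega$. We write $a_0=\min a>0$. Note that $\tau\ge 4s/|J|^2$ and $|\tau'|\le|J|\tau^2/s$.

The next lemma is the standard consequence of \eqref{carl} by duality.

\begin{lemma}\label{L3}
Given $J$ and $M$, there are $s_1$ and $C$ such that the following holds for $s\ge s_1$. To each measurable field $v$ with $|v|\le M$ and each $f\in L^q(\OO\times J)$ with $\tau^{-3/2}\rho f\in L^2$, one can associate $\vt=\Theta(v,f)$ such that, for some $h\in L^2$,
\[
\vt_t+v\cdot\nabla\vt-\kappa\Delta\vt=f+h1_\omega\ \text{ in }\OO\times J,\qquad\vt|_{\partial\OO}=0,\qquad\vt(t_0)=\vt(t_1)=0,
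\]
\begin{equation}\label{heatest}
\|\rho\vt\|_2\le C\|\tau^{-3/2}\rho f\|_2,\qquad\|\sigma\vt\|_{W_q}\le C(\|f\|_q+\|\vt\|_2).
\end{equation}
Moreover, $\vt\in L^2$ depends continuously on $(v,\tau^{-3/2}\rho f)\in L^\infty\times L^2$.
\end{lemma}

\begin{proof}
First let $v=0$, and assume only that $\tau^{-3/2}\rho f\in L^2$. The bracket on the right of \eqref{carl} defines a scalar product $B$ on the $C^2$ functions vanishing on $\partial\OO\times J$. By \eqref{carl}, there is a unique $\phi$ in the completion such that $B(\phi,\psi)=\iint f\psi$ for all $\psi$. Put $\vt=-\rho^{-2}(\phi_t+\kappa\Delta\phi)$ and $h=-\tau^3\rho^{-2}\phi1_\omega$. Then
\[
-\iint\vt(\psi_t+\kappa\Delta\psi)=\iint(f+h)\psi,\qquad \|\rho\vt\|_2+\|\tau^{-3/2}\rho h\|_2\le C\|\tau^{-3/2}\rho f\|_2 .
\]
As $\psi(t_0)$ and $\psi(t_1)$ are unrestricted, $\vt$ solves the Dirichlet problem and vanishes at both ends of $J$. Multiply the equation by $\tau^{-2}\rho^2\vt$ and integrate between times tending to $t_0$ and $t_1$ along which $\|\tau^{-1}\rho\vt(t)\|_2\to0$. Such times exist because $\rho\vt\in L^2$. We get
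\[
\|\rho\vt\|_2+\|\tau^{-1}\rho\nabla\vt\|_2\le C\|\tau^{-3/2}\rho f\|_2 .
\]
Call this linear operator $\Theta_0$. Since $\|\tau^{-3/2}\rho\,v\cdot\nabla\vt\|_2\le CMs^{-1/2}\|\tau^{-1}\rho\nabla\vt\|_2$, the mapping $\vt\mapsto\Theta_0(f-v\cdot\nabla\vt)$ is a uniform contraction for large $s$. Its fixed point $\Theta(v,f)$ satisfies the first estimate and depends continuously on the data. The second estimate is the local $L^q$ estimate for the Dirichlet problem with zero initial datum, away from $\overline\omega$.
\end{proof}

The Leray projector is nonlocal and does not respect these weights. We correct it by allowing a divergence in $\omega$; compare \cite{IP,BEG}. Below, $\Delta_{\rm N}^{-1}$ is the inverse of the Neumann Laplacian of $\OO$ on functions of zero mean.

\begin{lemma}\label{L4}
For all large constants $\tau$ there is a bounded linear operator $H_\tau:L^2(\OO)^N\to L^2(\OO)$, norm-continuous in $\tau$, such that $H_\tau w$ has zero mean, is supported in $\overline\omega$ and, with
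\[
R_\tau w:=P_\OO w+\nabla\Delta_{\rm N}^{-1}H_\tau w,
\]
one has
\[
\|e^{\tau a}R_\tau w\|_2\le C\tau^{1/2}\|e^{\tau a}w\|_2,\qquad\|e^{\tau a}H_\tau w\|_2\le C\tau\|e^{\tau a}w\|_2 .
\]
The constant $C$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Apply \eqref{carl} on $J=(-1,1)$ to a function independent of time. By Laplace's method, $\int_J\tau(t)^je^{-2\tau(t)a(x)}dt$ is comparable to $s^{j-1/2}e^{-2sa(x)}$, uniformly in $x$ and $s\ge1$. Renaming $s$ as $\tau$ and writing $\rho=e^{\tau a}$, we obtain
\[
\tau^3\|\rho^{-1}\phi\|_2^2+\tau\|\rho^{-1}\nabla\phi\|_2^2\le CB_\tau(\phi,\phi),\qquad B_\tau(\phi,\psi):=\int_\OO\rho^{-2}(\Delta\phi\,\Delta\psi+\tau^31_\omega\phi\psi).
\]
By density, this holds on $\{\phi\in H^2(\OO):\partial_n\phi=0\}$. On this space $B_\tau$ is coercive and norm-continuous in $\tau$. Let $\phi$ satisfy $B_\tau(\phi,\psi)=\int w\cdot\nabla\psi$ for all $\psi$, so that $B_\tau(\phi,\phi)\le C\tau^{-1}\|\rho w\|_2^2$. Put $\pi=-\rho^{-2}\Delta\phi$ and $H_\tau w=h=-\tau^3\rho^{-2}\phi1_\omega$. Then
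\[
\|\rho\pi\|_2\le C\tau^{-1/2}\|\rho w\|_2,\qquad\|\rho h\|_2\le C\tau\|\rho w\|_2 ,
\]
and $\psi=1$ gives $\int h=0$. Very weak solutions of the Neumann problem are unique up to constants. Hence $\pi\in H^1(\OO)$ and
\[
\int\nabla\pi\cdot\nabla\psi=\int w\cdot\nabla\psi+\int h\psi\qquad\forall\psi\in H^1(\OO).
\]
This means that $R_\tau w=w-\nabla\pi$. Finally, the choice $\psi=\rho^2\pi$ yields
\[
\|\rho\nabla\pi\|_2^2\le C\big(\tau^2\|\rho\pi\|_2^2+\|\rho w\|_2^2+\|\rho h\|_2\|\rho\pi\|_2\big)\le C\tau\|\rho w\|_2^2.\qedhere
\]
\end{proof}

\subsection{Construction of a trajectory}

Let $\Sigma\subset\Gamma$ be open and nonempty. Let $\mathcal H_\Sigma$ be the space of $\phi\in C_c^\infty(\R^N)$ that are harmonic in $\Om$ and whose normal derivative on $\Gamma$ has compact support in $\Sigma$. A field is \emph{$\Sigma$-admissible} if it is a finite sum $\sum_je_j(t)\nabla\phi_j(x)$ with $e_j\in C_c^\infty(0,1)$ and $\phi_j\in\mathcal H_\Sigma$. A field $v$ \emph{flushes} a set $K$ if, for each $x\in K$, there is $t\in(0,1)$ with $\Phi_v(x,t,0)\notin\Ob$.

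For $N=2,3$ and $K=\Ob$, the following lemma is due to Coron \cite{Coron96} and Glass \cite{Glass}. We give a proof in the same spirit that works in every dimension.

\begin{lemma}\label{L5}
Let $K$ be a compact subset of the union of $\Om$ and of the components of $\Gamma$ that meet $\Sigma$. There is a $\Sigma$-admissible field $\yb$ that flushes $K$ and satisfies $\Phi_{\yb}(\cdot,1,0)=\mathrm{Id}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the group generated by the flows $e^{t\nabla\phi}$, $\phi\in\mathcal H_\Sigma$. Let $U$ be the set of points sent outside $\Ob$ by some element of $\mathcal G$. It is open and $\mathcal G$-invariant. It contains $\Sigma$, because the Neumann datum can be chosen positive at any given point of $\Sigma$. Let $X$ be either $\Om$ or a component of $\Gamma$ meeting $\Sigma$. Then $X$ is connected and meets $U$. To see that $X\subset U$, it suffices to show that $X\setminus U$ is open in $X$.

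Let $x_0\in X\setminus U$. Since $x_0\notin\Sigma$, each $\nabla\phi$ with $\phi\in\mathcal H_\Sigma$ is tangent to $X$ near $x_0$. We claim that the vectors $\nabla\phi(x_0)$ span the tangent space $T_{x_0}X$. Suppose that $\xi\in T_{x_0}X$ is orthogonal to all of them. Let $\mathcal N(x,x')$ be the Neumann function of $\Om$, which is smooth off the diagonal of $\Ob\times\Ob$, and set $\psi(x)=\xi\cdot\nabla_{x'}\mathcal N(x,x_0)$. Away from $x_0$, the function $\psi$ is harmonic and has zero normal derivative. Green's formula gives
\begin{equation}\label{green}
\xi\cdot\nabla\phi(x_0)=\int_\Gamma\psi\,\partial_n\phi\,d\Gamma
\end{equation}
for all harmonic $\phi\in C^\infty(\Ob)$ such that $x_0\notin\operatorname{supp}\partial_n\phi$. Thus $\psi$ is orthogonal to all functions of zero mean in $C_c^\infty(\Sigma)$, and is constant on $\Sigma$. By unique continuation it is constant on $\Ob\setminus\{x_0\}$. Therefore \eqref{green} vanishes for all these $\phi$.

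The function $\xi\cdot x$ is a $C^1(\Ob)$ limit of such functions. This is obvious if $x_0\in\Om$. If $x_0\in\Gamma$, its normal derivative $\xi\cdot n$ is smooth and vanishes at $x_0$. It is then a $C^{0,\alpha}(\Gamma)$ limit of smooth functions of zero mean vanishing near $x_0$, and Schauder's estimates apply. We conclude that $|\xi|^2=0$, which proves the claim.

Choose a basis $\nabla\phi_1(x_0),\dots,\nabla\phi_d(x_0)$ of $T_{x_0}X$. By the inverse function theorem, the points $e^{t_1\nabla\phi_1}\cdots e^{t_d\nabla\phi_d}(x_0)$ fill a neighborhood of $x_0$ in $X$. None of them is in $U$, by invariance. Thus $X\subset U$.

By compactness, there are $\Psi_1,\dots,\Psi_l\in\mathcal G$ such that each point of $K$ is sent outside $\Ob$ by one of them. We perform $\Psi_1,\Psi_1^{-1},\dots,\Psi_l,\Psi_l^{-1}$ in this order. Each factor $e^{\nabla\phi}$ is realized on its own time interval by a field $e(t)\nabla\phi$ with $\int e=1$.
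\end{proof}

The next lemma records the usual procedure of switching off pieces of a solution while they are outside $\Ob$; see \cite{Glass,CMS}.

\begin{lemma}\label{L6}
Let $\yb$ be an admissible field that flushes a compact set $K\subset\Ob$. To each field $v\in\EE^{m,\alpha}$ on $\R^N\times[0,1]$ with $\|v-\yb\|_\infty$ small enough, one can associate $\chi_v\in C^1(\R^N\times[0,1];[0,1])$ such that
\[
\partial_t\chi_v+v\cdot\nabla\chi_v=0\ \text{ in }\Ob\times[0,1],\qquad\chi_v(\cdot,0)=1\ \text{ on }K,\qquad\chi_v(\cdot,1)=0 .
\]
On bounded sets of $\EE^{m,\alpha}$, the mapping $v\mapsto\chi_v$ is compact and bounded in $\EE^{m,\alpha}$. The function $\chi_{\yb}$ is smooth, and it is independent of $t$ near $t=0$ and near $t=1$.
\end{lemma}

\begin{proof}
Cover $K$ by finitely many open balls $B_j$ for which there are nontrivial compact intervals $I_j\subset(0,1)$ with $\Phi_{\yb}(\overline B_j,t,0)\cap\Ob=\emptyset$ for $t\in I_j$. By Gronwall's lemma, the same holds for $\Phi_v$ if $\|v-\yb\|_\infty$ is small. Take nonnegative $\psi_j\in C_c^\infty(B_j)$ whose sum is at most $1$ and equals $1$ on $K$. Take smooth nonincreasing $\lambda_j$, equal to $1$ before $I_j$ and to $0$ after $I_j$. Then
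\[
\chi_v(x,t):=\sum_j\lambda_j(t)\,\psi_j(\Phi_v(x,0,t))
\]
has the stated properties, since $\lambda_j'(t)\psi_j(\Phi_v(x,0,t))=0$ for $x\in\Ob$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Assume Proposition \ref{P1}. If $(y,\theta)$ solves \eqref{sys} with $\kappa=0$ on $(0,1)$, then
\[
\big(\eps^{-1}y(x,t/\eps),\ \eps^{-2}\theta(x,t/\eps)\big)
\]
is a solution on $(0,\eps)$. For $\eps<T/2$ small, the proposition joins $(\eps y_0,\eps^2\theta_0)$ to $(0,0)$, and $(0,0)$ to $(\eps y_1,\eps^2\theta_1)$. We rescale these two solutions, place them on $[0,\eps]$ and $[T-\eps,T]$, and take the zero solution in between.

Suppose now that a component $\Gamma'$ of $\Gamma$ does not meet $\Gamma_0$. For any solution, the flow of $y$ preserves $\Gamma'$. The temperature is $C^1$ on $\Ob\times[0,T]$ and is constant along this flow. Hence $\theta(0)=0$ on $\Gamma'$ implies $\theta(T)=0$ on $\Gamma'$. \qed

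\section{Proof of Proposition \ref{P1}}\label{S4}

Let $\yb$ be any $\Gamma_0$-admissible field that flushes $\Ob$. Such fields exist by \eqref{H} and Lemma \ref{L5}. On $\Ob\times[0,1]$, consider the nonempty closed convex sets
\[
\mathcal S_\nu:=\{z\in\EE^{m,\alpha}:\ z(t)\in\CC(m,\alpha,\Gamma_0)\ \forall t,\ \ \|z-\yb\|_{0,m,\alpha}\le\nu\}.
\]
The following lemma treats the momentum equation with a given force. It will also be used for $\kappa>0$.

\begin{lemma}\label{L7}
There are $\nu_1\in(0,1]$ and $C_1$, depending on $\yb$, with the following property. To all $z\in\mathcal S_{\nu_1}$, $y_0,y_1\in\CC(m,\alpha,\Gamma_0)$ and $f\in\EE^{m,\alpha}$, one can associate $y=Y(z,y_0,y_1,f)\in\EE^{m,\alpha}$ such that:

{\rm(i)} $y(t)\in\CC(m,\alpha,\Gamma_0)$ for all $t$, $y(0)=y_0$, $y(1)=y_1$ and
\begin{equation}\label{Yest}
\|y-\yb\|_{0,m,\alpha}\le C_1\Big(\|y_0\|_{m,\alpha}+\|y_1\|_{m,\alpha}+\int_0^1\|f\|_{m,\alpha}\,dt\Big).
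\end{equation}

{\rm(ii)} $Y$ is compact when $y_0,y_1,f$ range in bounded sets of these spaces.

{\rm(iii)} If $y=z$, then $y_t+(y\cdot\nabla)y=-\nabla p+f$ in $\Om\times(0,1)$ for some $p$.
\end{lemma}

\begin{proof}
Set $v=\yb+E_\Om(z-\yb)$, so that $v=z$ in $\Om$. For $\nu_1$ small, Lemma \ref{L6} applies to $v$ with $K=\Ob$. For $i=0,1$, let $u^i$ be the solution \eqref{weber} to
\[
u^i_t+\LL_vu^i=E_\Om f,\qquad u^i(i)=E_\Om y_i .
\]
Define
\[
u:=\chi_vu^0+(1-\chi_v)u^1,\qquad y:=P_\Om u+\yb+(1-t)(y_0-P_\Om y_0)+t(y_1-P_\Om y_1).
\]
Since $\chi_v$ is transported by $z$ in $\Om$, we have there $u_t+\LL_zu=f$, $u(0)=y_0$ and $u(1)=y_1$. This gives the end values of $y$. Each term in the definition of $y$ is divergence-free and tangent to $\Gamma\setminus\Gamma_0$. The estimate \eqref{Yest} follows from Lemma \ref{L1}(a), \eqref{prod} and Lemma \ref{L1}(b).

By Lemmas \ref{L1} and \ref{L6}, $u$ is a compact function of the data. Hence $Y$ is continuous with relatively compact range in $C^0([0,1];L^2)$, and (ii) follows by interpolation with \eqref{Yest}. Finally, $y-u$ is a gradient in $\Om$ at each time, so (iii) follows from Lemma \ref{L1}(c).
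\end{proof}

For $z\in\mathcal S_{\nu_1}$ and $v$ as above, set on $\Ob\times[0,1]$
\[
\theta:=\chi_v\,(E_\Om\theta_0)(\Phi_v(x,0,t))+(1-\chi_v)\,(E_\Om\theta_1)(\Phi_v(x,1,t)).
\]
Then $\theta_t+z\cdot\nabla\theta=0$, $\theta(0)=\theta_0$ and $\theta(1)=\theta_1$. Moreover, $\|\theta\|_{0,m,\alpha}\le C\delta$, and $\theta$ depends continuously on $z$. By Lemma \ref{L7}, the mapping $z\mapsto Y(z,y_0,y_1,k\theta)$ is compact, and it sends $\mathcal S_{\nu_1}$ into itself if $\delta$ is small. A fixed point and its associated $\theta$ form the required solution. Clearly $\theta\equiv0$ if $\theta_0=\theta_1=0$. \qed

\section{Proof of Theorem \ref{T2}}\label{S5}

From now on, $\kappa>0$, $m=1$ and \eqref{H} holds. We use two propositions.

\begin{propo}\label{P2}
Let $(y_0,\theta_0)$ be as in Theorem \ref{T2} and let $\delta>0$. For all small $\eps>0$, there is a solution on $(0,\eps)$ joining $(y_0,\theta_0)$ to a state $(0,b)$ with $b\in V$ and $\|b\|_q\le\delta$.
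\end{propo}

\begin{propo}\label{P3}
Let $0<\ell\le1$. There is $\delta>0$ such that, for every $b\in V$ with $\|b\|_q\le\delta$, some solution on $(0,\ell)$ joins $(0,b)$ to a state $(y_*,0)$ with $y_*\in\CC(1,\alpha,\Gamma_0)$.
\end{propo}

Take $\ell=\min(1,T/3)$, then $\delta$ from Proposition \ref{P3}, and then $\eps<T/3$ from Proposition \ref{P2}. At time $\eps+\ell$ the state is $(y_*,0)$. In the remaining time, Theorem \ref{T1} joins it to $(y_1,0)$ with $\theta\equiv0$, and such a pair solves \eqref{sys} for every $\kappa$. This proves Theorem \ref{T2}.

\begin{proof}[Proof of Proposition \ref{P2}]
The pair $(\eps^{-1}y(x,t/\eps),\theta(x,t/\eps))$ solves the equations in \eqref{sys} on $(0,\eps)$ if and only if, on $(0,1)$,
\begin{equation}\label{fast}
y_t+(y\cdot\nabla)y=-\nabla p+\eps^2k\theta,\qquad\nabla\cdot y=0,\qquad\theta_t+y\cdot\nabla\theta=\eps\kappa\Delta\theta .
\end{equation}
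Fix $\yb$ as in Section \ref{S4}, and set $\chi=\chi_{\yb}$ and $g=\chi\theta_0$. Let $\nu\le\nu_1$ and $\eps\le1$. For $z\in\mathcal S_\nu$, let $\theta\in W_q$ solve
\begin{equation}\label{fastheat}
\theta_t+z\cdot\nabla\theta=\eps\kappa\Delta\theta\ \text{ in }\Om\times(0,1),\qquad\theta=g\ \text{ on }\Gamma\times(0,1),\qquad\theta(0)=g(0).
\end{equation}
Then $\theta(0)=\theta_0$, $\theta=0$ on $\Gamma\setminus\gamma$ and $\theta(1)\in V$. Lemma \ref{L2} applies to $\theta-g$, with the source $-(g_t+z\cdot\nabla g-\eps\kappa\Delta g)$, which is bounded independently of $z$ and $\eps$. Thus
\begin{equation}\label{layer}
\int_0^1\|\eps^2k\theta\|_{1,\alpha}\,dt\le C\eps^{2-\beta}.
\end{equation}

Put $c=\nu\|\nabla\chi\|_\infty+\eps\kappa\|\Delta\chi\|_\infty$. Since $\chi_t+\yb\cdot\nabla\chi=0$ in $\Om$, the function $\|\theta_0\|_\infty(\chi+ct)$ is a supersolution of the equation in \eqref{fastheat}. It dominates $|g|$. By the maximum principle and $\chi(1)=0$,
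\[
\|\theta(1)\|_\infty\le c\,\|\theta_0\|_\infty .
\]
Fix $\nu$ so small that $\|\theta(1)\|_q\le\delta$ for all small $\eps$ and all $z\in\mathcal S_\nu$. By \eqref{Yest} and \eqref{layer}, the mapping $\Lambda(z)=Y(z,\eps y_0,0,\eps^2k\theta)$ satisfies
\[
\|\Lambda(z)-\yb\|_{0,1,\alpha}\le C(\eps+\eps^{2-\beta})\le\nu
\]
for small $\eps$. For fixed $\eps$, $\theta$ is bounded in $W_q$ and depends continuously on $z$, so $\Lambda$ is compact. A fixed point solves \eqref{fast}, with $y(0)=\eps y_0$ and $y(1)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
We use Section \ref{S21} with $\Sigma=\gamma$, $J=(0,\ell)$, $M=1$ and a fixed $s\ge s_1$. Let $\lambda\in C^\infty([0,\ell])$ be equal to $1$ near $0$ and to $0$ near $\ell$. Let $z$ range over the fields in the unit ball of $\EE^{1,\alpha}$ that are divergence-free and tangent to $\Gamma$. Let $\theta^\flat$ be given by Lemma \ref{L2} with $v=z$, $\mu=\kappa$, $f=0$ and initial datum $b$. Set
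\[
\theta:=\lambda\theta^\flat+\Theta(1_\Om z,\,-1_\Om\lambda'\theta^\flat)\quad\text{in }\Om\times(0,\ell).
\]
Then $\theta_t+z\cdot\nabla\theta=\kappa\Delta\theta$, $\theta=0$ on $\Gamma\setminus\gamma$, $\theta(0)=b$ and $\theta(\ell)=0$. The weights are bounded on the support of $\lambda'$. Hence \eqref{par} and \eqref{heatest} give
\[
\int_0^\ell\|\theta\|_{1,\alpha}\,dt\le C\|b\|_q .
\]
For fixed $b$, the function $\theta$ is bounded in $W_q$ and depends continuously on $z$.

Let $u$ be the solution \eqref{weber} to $u_t+\LL_{E_\Om z}u=E_\Om(k\theta)$ with $u(0)=0$. By Lemma \ref{L1}, the mapping $z\mapsto P_\Om u$ is compact, and $\|P_\Om u\|_{0,1,\alpha}\le C\delta\le1$ for $\delta$ small. By Lemma \ref{L1}(c), a fixed point gives the required solution.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S6}

It is enough to prove the following result.

\begin{propo}\label{P4}
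Under the assumptions of Theorem \ref{T3}, there are $T'<T$ and a solution on $(0,T')$ that joins $(0,0)$ to $(\hat y,\hat\theta)(T)$.
\end{propo}

Indeed, Theorem \ref{T2} brings $(y_0,\theta_0)$ to $(0,0)$ in time $T-T'$.

We will have $T'=\eps+\ell$, with a fast stage of length $\eps<T/3$ and a slow stage of length $\ell\le\min(1,T/3)$. The parameters are chosen in the order
\[
\ell,\quad s,\quad r,\quad\delta,\quad\yb,\quad\nu,\quad\eps .
\]

\subsection{The slow stage}\label{S61}

We translate time so that $[T-\ell,T]$ becomes $[0,\ell]$, and write $Q=\Om\times(0,\ell)$. We use Section \ref{S21} with $\Sigma=\gamma\cap\Gamma_0$ and with the weights \eqref{weights} of the \emph{larger} interval $J=(-2\ell,\ell)$. With this choice the weight increases during the slow stage:
\begin{equation}\label{mono}
\frac{\tau'}{\tau}=\frac1{\ell-t}-\frac1{t+2\ell}\ge\frac1{2\ell}\qquad\text{for }0\le t<\ell .
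\end{equation}
The price is that the operator $\Theta$ produces a nonzero temperature at $t=0$. The fast stage will supply it.

Let $L=3\|\nabla a\|_\infty$. Outside $\OO$, we extend $a$ by $\max\{a_0,\ \max a-L\operatorname{dist}(x,\OO)\}$. The extension is $L$-Lipschitz on $\R^N$. Its value at a point $x+d\,n(x)$ in \eqref{ext} does not exceed its values at the three reflected points. Therefore
\begin{equation}\label{wext}
\|\rho(t)E_\OO f\|_{L^2(\R^N)}\le C\|\rho(t)f\|_{L^2(\OO)},
\end{equation}
with $C$ independent of $s$ and $t$.

For $r\in(0,1]$, consider the following nonempty closed convex set of fields on $\overline\OO\times[0,\ell]$:
\[
\mathcal Z:=\{z\in\EE^{1,\alpha}:\ z(t)|_\Om\in\CC(1,\alpha,\Gamma_0)\ \forall t,\ \ \|z\|_{0,1,\alpha}\le1,\ \ \|\rho z\|_2\le r\}.
\]
Let $z\in\mathcal Z$, and let $b\in V$ satisfy $\|b\|_q\le\delta\le1$. Put $y=\hat y+z$ in $Q$. Then $\|E_\Om y\|_{0,1,\alpha}\le M$, where $M$ is independent of all the parameters. Let $\lambda$ be as in the proof of Proposition \ref{P3}, and let $A\in\EE^{1,\alpha}$ be the matrix with entries $A_{ij}=E_\Om(\partial_j\hat y_i-\partial_i\hat y_j)$. We define successively:
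\begin{itemize}
\item $\vt^\flat$, the solution in Lemma \ref{L2} with $v=y$, $\mu=\kappa$, $f=0$ and initial datum $b$;
\item $\tilde\vt:=\Theta\big(1_Qy,\ -1_Q(z\cdot\nabla\hat\theta+\lambda'\vt^\flat)\big)$ on $\OO\times J$;
\item $F:=E_\OO(k\sigma\tilde\vt-Az)+\lambda E_\Om(k\vt^\flat)$ on $\R^N\times[0,\ell]$;
\item $w$, the solution \eqref{weber} to $w_t+\LL_{E_\Om y}w=F$ with $w(\ell)=0$;
\item $Z(t):=\sigma R_{\tau(t)}w(t)$ for $0\le t<\ell$, and $Z(\ell):=0$.
\end{itemize}
We write $Z=Z(z,b)$, and we set in $\Om$
\begin{equation}\label{targets}
y_*:=\hat y(0)+z(0),\qquad\theta_*:=\hat\theta(0)+\tilde\vt(0).
\end{equation}

\begin{lemma}\label{L8}
One can fix $\ell,s,r,\delta$ and a constant $R_0>0$ so that the following holds for all $z\in\mathcal Z$ and all $b\in V$ with $\|b\|_q\le\delta$.

{\rm(i)} $Z(z,b)\in\mathcal Z$.

{\rm(ii)} $y_*\in\CC(1,\alpha,\Gamma_0)$, $\theta_*=0$ on $\Gamma\setminus\gamma$, and $\|y_*\|_{1,\alpha}+\|\theta_*\|_{C^2(\Ob)}\le R_0$.

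{\rm(iii)} If $b$ is also restricted to a bounded set of $V$, then $Z$ is compact and $\theta_*\in C^2(\Ob)$ depends continuously on $(z,b)$.

{\rm(iv)} If $Z(z,b)=z$, then $y$ and $\theta:=\hat\theta+\tilde\vt+\lambda\vt^\flat$ form a solution to \eqref{sys} on $(0,\ell)$. It joins $(y_*,\theta_*+b)$ to $(\hat y,\hat\theta)(\ell)$.
\end{lemma}

\begin{proof}
Below, $C_0$ denotes constants independent of all the parameters, $C$ may depend on $\ell$, and $C_s$ may depend on $\ell$ and $s$. We take $s$ large enough for Lemmas \ref{L3} and \ref{L4} to apply.

\emph{Step 1: a weighted transport estimate.} Assume that $\ell\le a_0/(2+2LM)$. Let $\Phi_t=\Phi_{E_\Om y}(\cdot,t,0)$. By \eqref{mono}, for each $x$ and almost every $t$,
\[
\frac d{dt}\log\rho(\Phi_t(x),t)\ge\tau\Big(\frac{a_0}{2\ell}-LM\Big)\ge\tau .
\]
Write $\varphi(x,t)=(\rho|F|)(\Phi_t(x),t)$. Formula \eqref{weber} then gives
\[
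(\rho|w|)(\Phi_t(x),t)\le C_0\,U(x,t),\qquad U(x,t):=\int_t^\ell\exp\Big(-\int_t^{t'}\tau\Big)\varphi(x,t')\,dt' .
\]
We will see in Step 2 that $\rho F\in L^2$. Thus, for almost every $x$, we have $-U_t+\tau U=\varphi$ and $U\to0$ as $t\to\ell$. Multiplication by $2U$ gives $U(t)^2+\int_t^\ell\tau U^2\le\int_t^\ell\tau^{-1}\varphi^2$. We integrate in $x$. The Jacobian of $\Phi_t$ is bounded above and below, so
\begin{equation}\label{wtr}
\sup_{t<\ell}\|\rho w(t)\|_2+\|\tau^{1/2}\rho w\|_2\le C_0\|\tau^{-1/2}\rho F\|_2 .
\end{equation}

\emph{Step 2: the weighted norm of $Z$.} The weight $\rho$ is bounded on the support of $\lambda$ in $[0,\ell]$, and $\|\vt^\flat(t)\|_q\le\delta$. By \eqref{heatest} and \eqref{wext},
\begin{equation}\label{tilde}
\|\rho\tilde\vt\|_{L^2(\OO\times J)}\le Cs^{-3/2}r+C_s\delta,\qquad\|\rho F\|_2\le Cr+C_s\delta .
\end{equation}
Lemma \ref{L4} gives $\|\rho Z\|_2\le C_0\|\tau^{1/2}\rho w\|_2$. Together with \eqref{wtr}, this yields
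\begin{equation}\label{low}
\sup_{t<\ell}\|\rho w(t)\|_2+\|\rho Z\|_2\le Cs^{-1/2}r+C_s\delta .
\end{equation}
Using Lemma \ref{L4} again, and $\rho\ge e^{a_0\tau}$, we also have
\begin{equation}\label{tail}
\|Z(t)\|_2+\|H_{\tau(t)}w(t)\|_2\le C_s\,\tau(t)e^{-a_0\tau(t)}(r+\delta).
\end{equation}
In particular, $Z(t)\to0$ in $L^2$ as $t\to\ell$, uniformly in $(z,b)$. Since $R_\tau$ is norm-continuous in $\tau$, it follows that $Z\in C^0([0,\ell];L^2)$.

\emph{Step 3: the H\"older norm of $Z$.} Since $|z|\le1$ and $\rho\ge1$, we have $\|z\|_q\le r^{2/q}$. By \eqref{heatest} and \eqref{tilde},
\[
\|\sigma\tilde\vt\|_{W_q}\le C_s(r^{2/q}+\delta).
\]
By \eqref{par}, $\int_0^\ell\|\vt^\flat\|_{1,\alpha}\,dt\le C\delta$. Also $\|Az\|_{0,1,\alpha}\le C_0$. Hence
\[
\int_0^\ell\|F\|_{1,\alpha}\,dt\le C_0\ell+C_s(r^{2/q}+\delta).
\]
As $\sigma$ vanishes near $\overline\omega$, local elliptic regularity gives $\|\sigma\nabla\Delta_{\rm N}^{-1}H_\tau w\|_{1,\alpha}\le C_0\|H_\tau w\|_2$. From Lemma \ref{L1}(a),(b) and \eqref{tail}, we deduce that
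\begin{equation}\label{high}
\|Z\|_{0,1,\alpha}\le C_0\ell+C_s(r^{2/q}+\delta).
\end{equation}

\emph{Step 4: proof of (i) and (ii).} Fix $\ell$ so that, in addition, $C_0\ell\le1/2$ in \eqref{high}. Then fix $s$ so that $Cs^{-1/2}\le1/2$ in \eqref{low}. Then fix $r$ with $C_sr^{2/q}\le1/4$, and finally $\delta$ with $C_s\delta\le r/4$. We obtain $\|\rho Z\|_2\le r$ and $\|Z\|_{0,1,\alpha}\le1$. The field $R_\tau w$ is tangent to $\partial\OO\supset\Gamma\setminus\Gamma_0$, and its divergence is supported in $\overline\omega$. This proves (i).

In $(\OO\setminus\overline\omega)\times(-2\ell,0)$, the function $\tilde\vt$ solves the heat equation with no drift and no source, and it vanishes on $\partial\OO\supset\Gamma\setminus\gamma$. Local smoothing up to the boundary gives
\begin{equation}\label{smooth}
\|\tilde\vt(0)\|_{C^2(\Ob)}\le C\|\tilde\vt\|_{L^2(\OO\times J)} .
\end{equation}
With \eqref{tilde}, this proves (ii).

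\emph{Step 5: proof of (iii).} Let $(z_j,b_j)\to(z,b)$ uniformly, with $b_j$ bounded in $V$. Then $\vt_j^\flat\to\vt^\flat$ uniformly. We also have $\tau^{-3/2}\rho(z_j-z)\to0$ in $L^2$, because $\|\rho(z_j-z)\|_2\le2r$ and $\tau\to\infty$ as $t\to\ell$. By Lemma \ref{L3}, $\tilde\vt_j\to\tilde\vt$ in $L^2$. The continuity of $\theta_*$ follows from \eqref{smooth}, applied to differences.

The functions $\sigma\tilde\vt$ and $\vt^\flat$ are bounded in $W_q$. Hence $F$ is bounded in $\EE^{1,\alpha}$ and depends continuously on $(z,b)$ for uniform convergence. By Lemma \ref{L1}(a), the mapping $(z,b)\mapsto w$ is compact. The norm-continuity of $R_\tau$ and \eqref{tail} show that $Z$ is continuous with relatively compact range in $C^0([0,\ell];L^2)$. We conclude by interpolation with \eqref{high}.

\emph{Step 6: proof of (iv).} In $Q$, the function $\vt=\tilde\vt+\lambda\vt^\flat$ satisfies
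\[
\vt_t+y\cdot\nabla\vt-\kappa\Delta\vt=-z\cdot\nabla\hat\theta .
\]
Hence $\theta=\hat\theta+\vt$ satisfies $\theta_t+y\cdot\nabla\theta=\kappa\Delta\theta$. In $Q$ we also have $F=k\vt-Az$, and $z-w$ is a gradient at each time. By Lemma \ref{L1}(c), $z_t+\LL_yz+Az-k\vt$ is a gradient. Since
\[
\LL_yy=\LL_{\hat y}\hat y+\LL_yz+Az+\nabla(z\cdot\hat y),
\]
we obtain the momentum equation for $(y,\theta)$ by adding the one for $(\hat y,\hat\theta)$. The boundary conditions and the initial values hold by construction, and $z(\ell)=0$, $\vt(\ell)=0$.
\end{proof}

\subsection{The fast stage}

The next lemma shows that any temperature can be carried into $\Om$ through $\gamma\cap\Gamma_0$, up to a small error in the transport equation.

\begin{lemma}\label{L9}
Let $\delta'>0$. There are a $\Gamma_0$-admissible field $\yb$ that flushes $\Ob$ and a bounded linear operator $G:C^2(\Ob)\to C^2(\Ob\times[0,1])$ with the following property. If $\theta_*\in C^2(\Ob)$ vanishes on $\Gamma\setminus\gamma$, then $g=G\theta_*$ vanishes on $(\Gamma\setminus\gamma)\times[0,1]$ and
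\[
g(0)=0,\qquad g(1)=\theta_*,\qquad\int_0^1\|g_t+\yb\cdot\nabla g\|_q\,dt\le\delta'\|\theta_*\|_\infty .
\]
\end{lemma}

\begin{proof}
Take $\psi\in C_c^\infty(\Om;[0,1])$ with $\|1-\psi\|_q\le\delta'/2$. Let $v$ be the field of Lemma \ref{L5} for $\Sigma=\gamma\cap\Gamma_0$ and $K=\operatorname{supp}\psi$. Let $\chi_v$ be the associated function of Lemma \ref{L6}. Extending $\psi\theta_*$ by zero, set
\[
g_1(x,t):=(1-\chi_v(x,t))\,(\psi\theta_*)(\Phi_v(x,0,t)).
\]
This function is transported by $v$ in $\Om$. It vanishes for $t$ near $0$ and equals $\psi\theta_*$ for $t$ near $1$.

We now cut it off near $\Gamma\setminus\gamma$. There is a compact set $\Sigma_1\subset\gamma$ such that $v\cdot n=0$ on $\Gamma\setminus\Sigma_1$ at all times. Take $\zeta\in C^\infty(\Ob)$ equal to $1$ on $\Gamma\setminus\gamma$ and to $0$ near $\Sigma_1$. Take a smooth $\varsigma_1$ with $\varsigma_1(0)=1$ and $\varsigma_1=0$ on $[1,\infty)$. With $d=\operatorname{dist}(\cdot,\Gamma)$ and $h>0$ small, set
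\[
c_h:=1-\zeta\,\varsigma_1(d/h).
\]
Then $c_h=0$ on $\Gamma\setminus\gamma$ and $c_h=1$ on $K$. On $\operatorname{supp}\zeta\cap\{d\le h\}$, the nearest boundary point lies outside $\Sigma_1$, so $|v\cdot\nabla d|\le Ch$. Hence $|v\cdot\nabla c_h|\le C1_{\{d\le h\}}$, with $C$ independent of $h$. For $h$ small enough, $g_2=c_hg_1$ therefore satisfies
\[
\|\partial_tg_2+v\cdot\nabla g_2\|_{L^q(\Om)}\le Ch^{1/q}\|\theta_*\|_\infty\le\tfrac12\delta'\|\theta_*\|_\infty .
\]

We define $(\yb,g)$ by concatenating three pairs:
\begin{itemize}
\item a $\Gamma_0$-admissible field that flushes $\Ob$, with $g=0$;
\item the field $v$, with $g=g_2$;
\item the zero field, with $g=\psi\theta_*+\lambda_1(t)(1-\psi)\theta_*$, where $\lambda_1$ is smooth, nondecreasing, equal to $0$ near $0$ and equal to $1$ near $1$.
\end{itemize}
Each pair is compressed to a time interval of length $1/3$, and its velocity is multiplied by $3$. This does not change the integrals of the errors, whose sum is at most $\delta'\|\theta_*\|_\infty$.
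\end{proof}

\subsection{End of the proof of Proposition \ref{P4}}

Fix $\ell,s,r,\delta,R_0$ as in Lemma \ref{L8}. Take $\yb$ and $G$ from Lemma \ref{L9} with $\delta'=\delta/(2R_0)$. Let $\mathcal S_\nu$, $\nu_1$ and $Y$ be associated to this $\yb$ as in Section \ref{S4}, and let $\nu\le\nu_1$ and $\eps\le1$.

Let $\xi\in\mathcal S_\nu$, $z\in\mathcal Z$ and $b\in V$, with $\|b\|_q\le\delta$. Define $(y_*,\theta_*)$ by \eqref{targets} and set $g=G\theta_*$. Let $\theta^\sharp$ solve \eqref{fastheat} with this $g$ and with the drift $\xi$. Put
\[
\xi':=Y(\xi,0,\eps y_*,\eps^2k\theta^\sharp),\qquad b':=\theta^\sharp(1)-\theta_* .
\]
The function $\theta^\sharp-g$ has zero initial and boundary values, its final value is $b'$, and its source is
\[
-(g_t+\yb\cdot\nabla g)-(\xi-\yb)\cdot\nabla g+\eps\kappa\Delta g .
\]
By Lemma \ref{L8}(ii), $g$ is bounded in $C^2$. Lemmas \ref{L2}, \ref{L7} and \ref{L9} then give $b'\in V$ and
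\[
\|b'\|_q\le\frac\delta2+C(\nu+\eps),\qquad\|\xi'-\yb\|_{0,1,\alpha}\le C(\eps+\eps^{2-\beta}),\qquad\|b'\|_V\le C_\eps .
\]
Here $C$ is independent of $\nu$ and $\eps$, and neither $C$ nor $C_\eps$ depends on $(\xi,z,b)$. In particular, they do not depend on $\|b\|_V$.

Fix $\nu$, and then $\eps<T/3$, so small that $\|b'\|_q\le\delta$ and $\xi'\in\mathcal S_\nu$. The set
\[
\mathcal B:=\{b\in V:\ \|b\|_q\le\delta,\ \|b\|_V\le C_\eps\}
\]
is convex and compact in $C^0(\Ob)$. By Lemmas \ref{L2}, \ref{L7}(ii) and \ref{L8}, the mapping
\[
(\xi,z,b)\longmapsto(\xi',Z(z,b),b')
\]
is compact and sends $\mathcal S_\nu\times\mathcal Z\times\mathcal B$ into itself. Let $(\xi,z,b)$ be a fixed point.

By Lemma \ref{L7}(iii), the pair $(\xi,\theta^\sharp)$ solves \eqref{fast}, and it satisfies the boundary conditions in \eqref{sys}. After rescaling, it gives a solution on an interval of length $\eps$ that joins $(0,0)$ to
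\[
(y_*,\theta^\sharp(1))=(y_*,\theta_*+b).
\]
By Lemma \ref{L8}(iv), the slow stage joins this same state to the final state of $(\hat y,\hat\theta)$ in time $\ell$. This proves Proposition \ref{P4} with $T'=\eps+\ell$, and hence Theorem \ref{T3}. \qed

\begin{thebibliography}{99}

\bibitem{BEG} M. Badra, S. Ervedoza, S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier--Stokes equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016), 529--574.

\bibitem{CS} F. W. Chaves-Silva, E. Fern\'andez-Cara, K. Le Balc'h, J. L. F. Machado, D. A. Souza, Small-time global exact controllability to the trajectories for the viscous Boussinesq system, arXiv:2006.01682.

\bibitem{Const} P. Constantin, An Eulerian--Lagrangian approach for incompressible fluids: local theory, \emph{J. Amer. Math. Soc.} 14 (2001), 263--278.

\bibitem{Coron93} J.-M. Coron, Contr\^olabilit\'e exacte fronti\`ere de l'\'equation d'Euler des fluides parfaits incompressibles bidimensionnels, \emph{C. R. Acad. Sci. Paris S\'er. I} 317 (1993), 271--276.

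\bibitem{Coron96} J.-M. Coron, On the controllability of 2-D incompressible perfect fluids, \emph{J. Math. Pures Appl.} 75 (1996), 155--188.

\bibitem{CoronNS} J.-M. Coron, On the controllability of the 2-D incompressible Navier--Stokes equations with the Navier slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 1 (1996), 35--75.

\bibitem{CMS} J.-M. Coron, F. Marbach, F. Sueur, Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.} 22 (2020), 1625--1673.

\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero, J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 442--465.

\bibitem{FSS} E. Fern\'andez-Cara, M. C. Santos, D. A. Souza, Boundary controllability of incompressible Euler fluids with Boussinesq heat effects, \emph{Math. Control Signals Systems} 28 (2016), Art. 7; arXiv:2402.06709.

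\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Glass} O. Glass, Exact boundary controllability of 3-D Euler equation, \emph{ESAIM Control Optim. Calc. Var.} 5 (2000), 1--44.

\bibitem{GL} S. Guerrero, G. Lebeau, Singular optimal control for a transport-diffusion equation, \emph{Comm. Partial Differential Equations} 32 (2007), 1813--1836.

\bibitem{IP} O. Yu. Imanuvilov, J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} (2003), no. 16, 883--913.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{NR} V. Nersesyan, M. Rissel, Global controllability of Boussinesq flows by using only a temperature control, arXiv:2404.09903.

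\bibitem{Rissel} M. Rissel, Global controllability of Boussinesq channel flows only through the temperature, arXiv:2411.02200.

\end{thebibliography}

\end{document}
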